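\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
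\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Range}{Range}

\title{Sharp linear convergence rates of Proximal-Tracking\\ for nonsmooth distributed optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal-Tracking is a fixed-step method for nonsmooth distributed optimization with local constraints. Yuan and Xiao \cite{YX} proved that it converges linearly if every local cost is strongly convex and a calmness condition holds. We replace these hypotheses by a primal and a dual growth condition, which are also necessary for locally uniform linear convergence. We then determine the worst-case number of iterations that halves the error, up to an absolute constant, as a function of the stepsize, the spectral gap and the growth parameters. Under the hypotheses of \cite{YX}, the new bound is at most of the order of the square root of the previous one. With Chebyshev mixing, its order cannot be improved by any method based on local proximal and gradient steps.
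\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed optimization, the agents of a network minimize the sum of their private costs by exchanging messages with their neighbors. For smooth and strongly convex costs, fixed-step methods such as EXTRA \cite{EXTRA} and gradient tracking \cite{DIGing} converge linearly, and the optimal communication complexity is known \cite{Scaman}. Private constraints and private nonsmooth terms make the problem harder: in their presence, strong convexity no longer yields a dimension-free linear rate \cite{ARYS}.

Proximal-Tracking, due to Falsone and Prandini \cite{FP2022}, was designed for this setting. It converges for every constant stepsize and needs no smoothness. Yuan and Xiao \cite{YX} proved a linear rate when each local cost is $\mu$-strongly convex and the subdifferential satisfies a calmness condition with constants $\ell$ and $\varrho$ (Assumption \ref{as:calm} below). If $\sigma$ is the spectral gap, their bound on the number of iterations that halves the error is at least of order $\ell^2/(\mu\sigma)^2$, whatever the stepsize.

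Their proof passes through metric subregularity of the optimality system, as do the analyses of related methods in \cite{LFP,GZ}. A modulus $\kappa$ then gives a bound of order $\kappa^2$. Fercoq \cite{Fercoq} showed that this can be very pessimistic, and obtained better rates for the primal-dual hybrid gradient method from the growth of a smoothed gap. Averaging and restarting bring further gains \cite{AHLL,Fercoq}, but they change the algorithm. Square-root rates are known for the unmodified Douglas--Rachford method when one term is smooth and strongly convex \cite{GB}. The complexity of decentralized problems with smooth costs and local constraints is studied in \cite{YNRG,TwoGaps}. These results do not identify the rate of Proximal-Tracking on nonsmooth problems.

In this paper we determine that rate. We assume a primal growth condition with constants $(\mu,\alpha)$ and a dual one with constants $(L,\beta)$, normalized so that $\alpha,\beta\ge2$. No cost has to be strongly convex or smooth, and neither the solution nor the multiplier has to be unique. With stepsize $c$, the worst-case number of iterations that halves the error is of exact order
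\begin{equation}\label{eq:tau}
\tau:=\frac1{c\mu}+\frac{cL}{\sigma^2}+\frac{\max\{\alpha,\beta\}+\min\{\alpha,\beta\}^2}{\sigma}
\end{equation}
(Theorems \ref{th:main} and \ref{th:lower}). For the problem class of \cite{YX}, the exact order is
\begin{equation}\label{eq:taustar}
\tau_*:=\frac1{c\mu}+\frac{c\ell\nu}{\sigma^2},\qquad \nu:=\min\Bigl\{1+\varrho,\frac{\ell}{\mu}\Bigr\}
\end{equation}
(Theorems \ref{th:calm} and \ref{th:lower}). The best stepsize gives $\tau_*=2\sqrt{\ell\nu/\mu}/\sigma$. We make no attempt to optimize absolute constants.

The main new tool is Lemma \ref{lem:equi}. It shows that, while progress is slow, the primal and dual errors have nearly the same mean square. It is therefore enough to control the easier of the two, which is why only the smaller of $\alpha$ and $\beta$ is squared in \eqref{eq:tau}.

Section \ref{sec:prel} describes the problem and the algorithm. Section \ref{sec:rate} proves the rates, and Section \ref{sec:sharp} shows that neither the hypotheses nor the rates can be improved. Section \ref{sec:alt} treats Augmented Lagrangian Tracking.

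\medskip\noindent\textbf{Notation.} Norms and distances are Euclidean, and $\|v\|_M^2:=\ip{v}{Mv}$ for $M\succeq0$. We write $M^\dagger$ for the pseudoinverse, $\cI_Z$ for the indicator function of $Z$, and $\cK^\circ$ for the polar of a cone $\cK$. The conjugate of a convex function $\psi$ is $\psi^*$, and $\prox_\psi(v)$ is the minimizer of $\psi+\frac12\|\cdot-v\|^2$. Bold letters denote vectors stacked over the agents.

\section{Preliminaries}\label{sec:prel}

\subsection{Problem formulation and assumptions}
A network of $N\ge2$ agents has to solve
\[
\min_{z\in\bR^n}\ \sum_{i=1}^N\phi_i(z),
\]
where $\phi_i$ is known only to agent $i$. Typically $\phi_i=f_i+\cI_{Z_i}$ for a cost $f_i$ and a constraint set $Z_i$. Communication uses a matrix $\cW=(w_{ij})$ whose off-diagonal entries vanish unless $i$ and $j$ are neighbors.

\begin{assumption}\label{as:net}
The matrix $\cW$ is symmetric and fixes the all-ones vector. Its other $N-1$ eigenvalues lie in $[0,1-\sigma]$, where $\sigma\in(0,1]$.
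\end{assumption}

Unlike \cite{YX}, we allow $\cW$ to be singular. Put $W:=\cW\otimes I_n$ and $P:=I-W$. Let $J$ be the orthogonal projector onto the consensus subspace $\cC:=\{\bz:z_1=\dots=z_N\}$, and let $S:=I-J$. These matrices commute, and
\begin{equation}\label{eq:mat}
\sigma S\preceq P\preceq S,\qquad W^2+2WP+P^2=I,\qquad 2WP+P^2\succeq\sigma S .
\end{equation}
Let $\bphi(\bz):=\sum_i\phi_i(z_i)$. A \emph{KKT pair} is a point $(\bz^*,\bq^*)\in\cC\times\cC^\perp$ with $\bq^*\in\partial\bphi(\bz^*)$.

\begin{assumption}\label{as:cvx}
Each $\phi_i$ is proper, lower semicontinuous and convex, and a KKT pair exists.
\end{assumption}

Assumptions \ref{as:net} and \ref{as:cvx} are in force throughout. The Fenchel--Young gap
\[
G(\bz,\bq):=\bphi(\bz)+\bphi^*(\bq)-\ip{\bz}{\bq}
\]
is nonnegative, is convex in each argument, and vanishes exactly on $\gph\partial\bphi$. Hence the KKT pairs form a product $\cZ\times\cQ$ of closed convex sets. Here $\cZ$ consists of the minimizers of $\bphi$ on $\cC$, and $\cQ$ of the minimizers of $\bphi^*$ on $\cC^\perp$. For every KKT pair, expanding the definition gives
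\begin{equation}\label{eq:FY}
\ip{\bz-\bz^*}{\bq-\bq^*}+G(\bz,\bq)=G(\bz,\bq^*)+G(\bz^*,\bq).
\end{equation}

\subsection{Proximal-Tracking}
Fix $c>0$. Agent $i$ chooses arbitrary vectors $z_i^0$ and $g_i^0=q_i^0$, and then repeats
\[
\begin{aligned}
\xi_i^k&=\textstyle\sum_jw_{ij}(z_j^k-cg_j^k)+cq_i^k, &\qquad z_i^{k+1}&=\prox_{c\phi_i}(\xi_i^k),\\
q_i^{k+1}&=(\xi_i^k-z_i^{k+1})/c, & g_i^{k+1}&=\textstyle\sum_jw_{ij}g_j^k+q_i^{k+1}-q_i^k .
\end{aligned}
\]
This is the method of \cite{FP2022}. By construction, $\bq^k\in\partial\bphi(\bz^k)$ for $k\ge1$.

\subsection{Compact form of Proximal-Tracking}
Define the state $\bx^k:=(\bu^k,\by^k)$ by
\[
\bu^k:=W\bz^k,\qquad \by^0:=-S(W\bz^0+c\bq^0),\qquad \by^k:=\by^{k-1}+P\bz^k .
\]
The possible initial states are exactly the points of $\Range(W)\times\cC^\perp$. For zero initialization, the following reformulation is due to \cite{YX}.

\begin{lemma}\label{lem:form}
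For all $k\ge1$ we have $\bz^k+c\bq^k=W\bu^{k-1}-P\by^{k-1}$. Equivalently,
\begin{equation}\label{eq:rec}
c\bq^k+2WP\bz^k=W(\bu^{k-1}-\bu^k)-P\by^k .
\end{equation}
\end{lemma}
\begin{proof}
We must show that $\bxi^k=W^2\bz^k-P\by^k$ for $k\ge0$. For $k=0$ both sides equal $W\bz^0+cP\bq^0$. The relations $c\bg^{k+1}=W\bz^k-\bz^{k+1}$ and $c\bq^{k+1}=\bxi^k-\bz^{k+1}$ give
\[
\bxi^{k+1}-\bxi^k=(2W-I)\bz^{k+1}-W^2\bz^k=W^2(\bz^{k+1}-\bz^k)-P^2\bz^{k+1},
\]
so the claim follows by induction. The identity in \eqref{eq:mat} turns it into \eqref{eq:rec}.
\end{proof}

We measure the error by
\[
d_k:=\dist(\bx^k,\cX),\qquad \cX:=\cZ\times\cY,\qquad \cY:=-cP^\dagger\cQ .
\]
A point $\bx^*=(\bz^*,\by^*)\in\cX$ corresponds to the KKT pair $(\bz^*,\bq^*)$ with $c\bq^*=-P\by^*$, and it is a fixed point of the iteration. Once $\bx^*$ is chosen, a tilde denotes the deviation from it, as in $\tilde\bu^k=\bu^k-\bz^*$ and $\tilde\bq^k=\bq^k-\bq^*$.

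\section{Convergence rate analysis}\label{sec:rate}

We begin with the usual energy identity of a proximal point method, keeping all of its terms.

\begin{lemma}\label{lem:energy}
The map $\bx^{k-1}\mapsto\bx^k$ is nonexpansive. For $\bx^*\in\cX$ and $k\ge1$, the decrease $e_k:=\|\tilde\bx^{k-1}\|^2-\|\tilde\bx^k\|^2$ satisfies
\begin{align}
e_k&=\|\bx^k-\bx^{k-1}\|^2+4\|\bz^k\|_{WP}^2+2cG(\bz^k,\bq^*)+2cG(\bz^*,\bq^k)\label{eq:energy}\\
&\ge\sigma\|S\bz^k\|^2+2cG(\bz^k,\bq^*)+2cG(\bz^*,\bq^k).\label{eq:energy2}
\end{align}
Moreover,
\begin{equation}\label{eq:zq}
\|\tilde\bz^k\|^2+c^2\|\tilde\bq^k\|^2\le\|\tilde\bx^{k-1}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let tildes first denote the difference of any two trajectories. This difference satisfies \eqref{eq:rec}. Taking the inner product with $2\tilde\bz^k$ gives
\[
2c\ip{\tilde\bq^k}{\tilde\bz^k}+4\|\tilde\bz^k\|_{WP}^2=2\ip{\tilde\bx^{k-1}-\tilde\bx^k}{\tilde\bx^k}
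=\|\tilde\bx^{k-1}\|^2-\|\tilde\bx^k\|^2-\|\tilde\bx^k-\tilde\bx^{k-1}\|^2 .
\]
Since $\partial\bphi$ is monotone, the map is nonexpansive. If the second trajectory stays at $\bx^*$, then \eqref{eq:FY} yields \eqref{eq:energy}. Inequality \eqref{eq:energy2} follows from $\by^k-\by^{k-1}=P\bz^k$ and \eqref{eq:mat}. Finally, by monotonicity the left side of \eqref{eq:zq} is at most $\|\tilde\bz^k+c\tilde\bq^k\|^2=\|W\tilde\bu^{k-1}-P\tilde\by^{k-1}\|^2$, and $W^2+P^2\preceq I$.
\end{proof}

Thus $d_k$ is nonincreasing, and $\bx^k-\bx^{k-1}\to0$. By \eqref{eq:rec}, \eqref{eq:zq} and the closedness of $\gph\partial\bphi$, every cluster point of $(\bx^k)$ lies in $\cX$. Hence $\bx^k$ converges to a point of $\cX$, in agreement with \cite{FP2022}.

The rate is governed by the following condition. It is close in spirit to the error bound of \cite{Fercoq}, but it keeps four constants apart because they enter the rate differently.

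\begin{assumption}\label{as:growth}
There are a KKT pair $(\bz^\circ,\bq^\circ)$, a radius $R\in(0,\infty]$ and constants $\mu,L>0$, $\alpha,\beta\ge0$ such that
\begin{align}
\dist(\bz,\cZ)&\le\sqrt{2G(\bz,\bq^*)/\mu}+\alpha\|S\bz\|,\label{eq:pg}\\
\dist(\bq,\cQ)&\le\sqrt{2LG(\bz^*,\bq)}+\beta\|J\bq\|\label{eq:dg}
\end{align}
for all points $(\bz,\bq)$ and all KKT pairs $(\bz^*,\bq^*)$ in the set
\[
\mathcal B:=\{(\bz,\bq):\|\bz-\bz^\circ\|\le R,\ c\|\bq-\bq^\circ\|\le R\}.
\]
\end{assumption}

Let $\bx^\circ\in\cX$ correspond to $(\bz^\circ,\bq^\circ)$. The next four lemmas share the following setting. Assumption \ref{as:growth} holds with $\alpha,\beta\ge2$, which can always be arranged by enlarging them. The initial state satisfies $\|\bx^0-\bx^\circ\|\le R$, and $\bx^*$ is its projection onto $\cX$.

Projections are nonexpansive, so $(\bz^*,\bq^*)\in\mathcal B$. By Lemma \ref{lem:energy} applied at $\bx^\circ$, the set $\mathcal B$ also contains the points $(\bz^k,\bq^k)$, $k\ge1$, and hence their averages. We fix an integer $K\ge1$ and write $d:=d_0$ and $\Delta:=d_0^2-d_K^2$. Then
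\begin{equation}\label{eq:window}
\sum_{k=1}^Ke_k\le\Delta,\qquad d^2-\Delta\le d_k^2\le\|\tilde\bx^k\|^2\le d^2\quad(0\le k\le K).
\end{equation}

The first lemma lets us work with the single point $\bx^*$ even when $\cX$ is large.

\begin{lemma}\label{lem:drift}
If $\bx=(\bu,\by)$ is a convex combination of $\bx^1,\dots,\bx^K$, then
\[
\|\tilde\bx\|^2\le\dist^2(\bx,\cX)+\Delta,\qquad
\|\tilde\bu\|^2\le\dist^2(\bu,\cZ)+\Delta,\qquad
\|\tilde\by\|^2\le\dist^2(\by,\cY)+\Delta .
\]
\end{lemma}
\begin{proof}
For $\bp\in\cX$, the function $\|\cdot-\bx^*\|^2-\|\cdot-\bp\|^2$ is affine. By \eqref{eq:window} it is at most $\Delta$ at each $\bx^k$, hence also at $\bx$. Let $(\hat\bz,\hat\by)$ be the projection of $\bx$ onto $\cX$, and take $\bp=(\hat\bz,\hat\by)$, $(\hat\bz,\by^*)$ and $(\bz^*,\hat\by)$ in turn.
\end{proof}

For an interval $T=\{l+1,\dots,l+m\}\subseteq\{1,\dots,K\}$, the subscript $T$ denotes the mean over $T$. For example, $e_T=\frac1m\sum_{k\in T}e_k$. We next bound the averaged iterates, as is done in the analysis of restarted methods \cite{AHLL,Fercoq}. Here the averages appear only in the proof.

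\begin{lemma}\label{lem:avg}
For every such interval,
\[
\dist(\bu_T,\cZ)\le\sqrt{\frac{e_T}{c\mu}}+\frac{2\alpha d}{\sigma m},\qquad
\sigma\dist(\by_T,\cY)\le\dist(-P\by_T,c\cQ)\le\sqrt{cLe_T}+\frac{3\beta d}{m}.
\]
\end{lemma}
\begin{proof}
By convexity and \eqref{eq:energy2}, both $2cG(\bz_T,\bq^*)$ and $2cG(\bz^*,\bq_T)$ are at most $e_T$. Let $(\ba,\bb):=\bx^l-\bx^{l+m}$, a vector of norm at most $2d$. Summing the definition of $\by^k$ and \eqref{eq:rec} over $T$ gives
\[
mP\bz_T=-\bb,\qquad m(c\bq_T+P\by_T)=W(\ba+2\bb),\qquad mcJ\bq_T=J\ba .
\]
In particular $\|S\bz_T\|\le2d/(\sigma m)$. Since $W$ is nonexpansive and fixes $\cZ$, we have $\dist(\bu_T,\cZ)\le\dist(\bz_T,\cZ)$. The first claim now follows from \eqref{eq:pg}.

Let $\hat\bq$ be the projection of $\bq_T$ onto $\cQ$. The vector $P\by_T+c\hat\bq$ lies in $\cC^\perp$, so it equals $cS(\hat\bq-\bq_T)+W(S\ba+2\bb)/m$. By \eqref{eq:dg},
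\[
\|P\by_T+c\hat\bq\|\le\sqrt{cLe_T}+\frac{\beta\|J\ba\|+\|S\ba\|+2\|\bb\|}{m}\le\sqrt{cLe_T}+\frac{2d\sqrt{\beta^2+5}}{m}.
\]
We have $2\sqrt{\beta^2+5}\le3\beta$ because $\beta\ge2$. The remaining inequality holds because $\|P\bv\|\ge\sigma\|\bv\|$ on $\cC^\perp$.
\end{proof}

A small average does not imply small iterates, since the trajectory may oscillate. To deal with this, define
\[
U:=\frac1K\sum_{k=1}^K\|\tilde\bu^k\|^2,\qquad Y:=\frac1K\sum_{k=1}^K\|\tilde\by^k\|^2,\qquad \bar\bx=(\bar\bu,\bar\by):=\frac1K\sum_{k=1}^K\tilde\bx^k .
\]
The next lemma is a nonsmooth analogue of the equipartition of energy in an oscillator. Its proof pairs iterates with subgradients from other times, an idea that goes back to the multipliers of Zames and Falb \cite{ZF}.

\begin{lemma}\label{lem:equi}
It holds that
\[
|U-Y|\le\frac\Delta2+\sqrt2\,d\,\|\bar\bx\|+\frac{d^2}{2K}.
\]
\end{lemma}
\begin{proof}
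For $1\le j,k\le K$ let $\Gamma_{kj}:=\ip{\tilde\bz^k}{c\tilde\bq^j+2WP\bz^j}$. By \eqref{eq:FY} and $WP\succeq0$,
\[
\Gamma_{kj}\le\bigl(cG(\bz^k,\bq^*)+\|\bz^k\|^2_{WP}\bigr)+\bigl(cG(\bz^*,\bq^j)+\|\bz^j\|^2_{WP}\bigr).
\]
The right side is nonnegative. By \eqref{eq:energy} and \eqref{eq:window}, its sum over all pairs $(k,j)$ is at most $K\Delta/2$. Therefore the sum of $\Gamma_{kj}$ over \emph{any} set of pairs is at most $K\Delta/2$.

On the other hand, \eqref{eq:rec} gives
\[
\Gamma_{kj}=\ip{\tilde\bu^k}{\tilde\bu^{j-1}-\tilde\bu^j}-\ip{\tilde\by^k-\tilde\by^{k-1}}{\tilde\by^j}.
\]
The first term telescopes in $j$ and the second in $k$. With $\zeta:=\sum_{j=1}^K\ip{\tilde\by^j-\tilde\by^{j-1}}{\tilde\by^j}$, we obtain
\begin{align*}
\frac1K\sum_{j\le k}\Gamma_{kj}&=Y-U+\ip{\bar\bu}{\tilde\bu^0}-\ip{\bar\by}{\tilde\by^K}-\frac\zeta K,\\
\frac1K\sum_{j>k}\Gamma_{kj}&=U-Y-\ip{\bar\bu}{\tilde\bu^K}+\ip{\bar\by}{\tilde\by^0}+\frac\zeta K .
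\end{align*}
Both left sides are at most $\Delta/2$. In each line the two inner products contribute at most $d(\|\bar\bu\|+\|\bar\by\|)\le\sqrt2\,d\|\bar\bx\|$ in absolute value. Finally,
\[
2\zeta=\Bigl(\|\tilde\by^K\|^2+\sum_{j=1}^K\|\by^j-\by^{j-1}\|^2\Bigr)-\|\tilde\by^0\|^2 .
\]
By \eqref{eq:energy} this is a difference of two numbers in $[0,d^2]$, so $|\zeta|\le d^2/2$.
\end{proof}

It remains to bound one of $U$ and $Y$. The bound on $U$ does not involve $\beta$, and the bound on $Y$ does not involve $\alpha$.

\begin{lemma}\label{lem:ms}
For every positive integer $h$ dividing $K$,
\begin{align}
U&\le\Delta+\Bigl(\frac1{c\mu}+\frac{\alpha^2}{\sigma}\Bigr)\frac\Delta K,\label{eq:U}\\
Y&\le d\sqrt{\Delta+\frac{cL\Delta}{\sigma^2K}}+\frac{3\beta d^2}{\sigma h}+\Bigl(\frac12+\sqrt{\frac{cL}{\sigma}}\Bigr)\frac{h\Delta}{K}+3\beta d\sqrt{\frac{\Delta}{\sigma K}} .\label{eq:Y}
\end{align}
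\end{lemma}
\begin{proof}
By \eqref{eq:pg} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
\dist^2(\bu^k,\cZ)\le\dist^2(\bz^k,\cZ)\le\Bigl(\frac1{c\mu}+\frac{\alpha^2}{\sigma}\Bigr)\bigl(2cG(\bz^k,\bq^*)+\sigma\|S\bz^k\|^2\bigr).
\end{equation}
The last factor is at most $e_k$, so Lemma \ref{lem:drift} and \eqref{eq:window} give \eqref{eq:U}.

To prove \eqref{eq:Y}, split $\{1,\dots,K\}$ into blocks $T=\{l+1,\dots,l+h\}$. For $j\in T$ we have $\tilde\by^j=\tilde\by^{l+h}-\sum_{k=j+1}^{l+h}P\bz^k$, and therefore
\begin{equation}\label{eq:parts}
\sum_{j\in T}\|\tilde\by^j\|^2=h\ip{\tilde\by^{l+h}}{\tilde\by_T}+\sum_{k\in T}\Bigl\langle\bz^k,-P\sum_{j=l+1}^{k-1}\tilde\by^j\Bigr\rangle .
\end{equation}
Fix $k\in T$ with $k>l+1$, and let $T':=\{l+1,\dots,k-1\}$ and $m:=|T'|$. Note that $m^2e_{T'}\le h^2e_T$. Lemma \ref{lem:avg}, applied to $T'$, provides $\hat\bq\in\cQ$ and $\bw\in\cC^\perp$ with
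\[
-P\sum_{j\in T'}\tilde\by^j=mc(\hat\bq-\bq^*)+\bw,\qquad\|\bw\|\le h\sqrt{cLe_T}+3\beta d .
\]
Since $\bphi^*$ is constant on $\cQ$,
\[
c\ip{\bz^k}{\hat\bq-\bq^*}=cG(\bz^k,\bq^*)-cG(\bz^k,\hat\bq)\le e_k/2 .
\]
Thus the $k$th term of the last sum in \eqref{eq:parts} is at most $he_k/2+\|S\bz^k\|(h\sqrt{cLe_T}+3\beta d)$. By \eqref{eq:energy2}, the mean of $\|S\bz^k\|$ over $T$ is at most $\sqrt{e_T/\sigma}$. Lemmas \ref{lem:drift} and \ref{lem:avg} also give $\|\tilde\by_T\|\le\sqrt{\Delta+cLe_T/\sigma^2}+3\beta d/(\sigma h)$. Altogether,
\[
\frac1h\sum_{j\in T}\|\tilde\by^j\|^2\le d\sqrt{\Delta+\frac{cLe_T}{\sigma^2}}+\frac{3\beta d^2}{\sigma h}+\Bigl(\frac12+\sqrt{\frac{cL}\sigma}\Bigr)he_T+3\beta d\sqrt{\frac{e_T}\sigma}.
\]
The right side is concave and increasing in $e_T$, and the mean of $e_T$ over the blocks is at most $\Delta/K$. Averaging over the blocks proves \eqref{eq:Y}.
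\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:growth} hold with $\alpha,\beta\ge2$, and define $\tau$ by \eqref{eq:tau}. If $\|\bx^{k_0}-\bx^\circ\|\le R$, then for all $k\ge k_0$,
\[
\dist^2(\bz^{k+1},\cZ)+c^2\dist^2(\bq^{k+1},\cQ)\le d_k^2\le\Bigl(\frac{35}{36}\Bigr)^{\lfloor(k-k_0)/(131\tau)\rfloor}d_{k_0}^2 .
\]
One may take $k_0=0$ if $R=\infty$, and a suitable $k_0$ exists whenever $\bx^\circ=\lim_k\bx^k$.
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:zq}. Let $h:=\lceil30\beta/\sigma\rceil$, so that $h\le31\beta/\sigma\le31\tau$. Let $K$ be the least multiple of $h$ with $K\ge100\tau$. Then $600\le K\le131\tau$. Since $\|\bx^k-\bx^\circ\|$ and $d_k$ are nonincreasing, it suffices to prove $\Delta\ge d^2/36$ in the setting of the preceding lemmas. Suppose instead that $\Delta<d^2/36$.

\emph{Step 1: $U$ and $Y$ are close.} Lemma \ref{lem:avg} with $T=\{1,\dots,K\}$ gives
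\[
\dist(\bx_T,\cX)\le\sqrt{\frac{\tau\Delta}{K}}+\frac{\sqrt{4\alpha^2+9\beta^2}}{\sigma K}\,d\le\sqrt{0.01\Delta}+\frac{\sqrt{13}}{100}\,d .
\]
By Lemma \ref{lem:drift}, $\|\bar\bx\|\le\sqrt{1.01\Delta}+0.037d\le0.21d$. Lemma \ref{lem:equi} then yields $|U-Y|\le0.32d^2$.

\emph{Step 2: one of them is small.} If $\alpha\le\beta$, then \eqref{eq:U} gives $U\le1.01\Delta\le0.03d^2$. If $\beta<\alpha$, then $\beta^2/\sigma\le\tau$ and
\[
h\Bigl(\frac12+\sqrt{\frac{cL}\sigma}\Bigr)\le\frac{31}2\Bigl(\frac\beta\sigma+\frac{\beta^2}\sigma+\frac{cL}{\sigma^2}\Bigr)\le15.5\,\tau .
\]
In that case \eqref{eq:Y} gives
\[
Y\le\Bigl(\frac{\sqrt{1.01}}6+0.1+\frac{0.155}{36}+0.05\Bigr)d^2\le0.322d^2 .
\]

In both cases $U+Y=2\min\{U,Y\}+|U-Y|\le0.964d^2$. But \eqref{eq:window} gives $U+Y\ge d^2-\Delta>0.972d^2$, a contradiction.
\end{proof}

The same assumption yields a contraction at every step, though with a worse dependence on $\alpha$ and $\beta$. We state it for $V_k:=d_k^2+2\|\bz^k\|_{WP}^2$, which is the squared weighted distance used in \cite{YX}.

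\begin{proposition}\label{prop:Q}
Let Assumption \ref{as:growth} hold and $\|\bx^{k_0}-\bx^\circ\|\le R$. Then $V_k\le V_{k-1}/(1+\theta)$ for all $k>k_0$, where
\[
\frac1\theta:=\frac1{c\mu}+\frac{2+\alpha^2}{\sigma}+\frac{cL+1+\beta^2}{\sigma^2}.
\]
\end{proposition}
\begin{proof}
Let $\bx^*$ be the projection of $\bx^{k-1}$ onto $\cX$, and put $\ba:=\bu^{k-1}-\bu^k$. By \eqref{eq:energy},
\[
V_{k-1}-V_k\ge e:=\|\ba\|^2+\|P\bz^k\|^2+2\|\bz^k\|_{WP}^2+2cG(\bz^k,\bq^*)+2cG(\bz^*,\bq^k).
\]
Since $W^2+2WP\preceq I$, we have $V_k\le\dist^2(\bz^k,\cZ)+\dist^2(\by^k,\cY)$. By \eqref{eq:point} and \eqref{eq:mat}, the first term is at most $(\frac1{c\mu}+\frac{\alpha^2}\sigma)e$. From \eqref{eq:rec} we get $cJ\bq^k=J\ba$ and $\by^k=-cP^\dagger\bq^k+P^\dagger W\ba-2SW\bz^k$. Hence, by \eqref{eq:dg},
\[
\dist(\by^k,\cY)\le\frac{c\sqrt{2LG(\bz^*,\bq^k)}+\beta\|J\ba\|+\|S\ba\|}{\sigma}+\frac{2\|\bz^k\|_{WP}}{\sqrt\sigma}.
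\]
By the Cauchy--Schwarz inequality, the square of the right side is at most $(\frac{cL+\beta^2+1}{\sigma^2}+\frac2\sigma)e$. Thus $\theta V_k\le e$.
\end{proof}

We next turn to the hypotheses of \cite{YX}.

\begin{assumption}\label{as:calm}
Each $\phi_i$ is $\mu$-strongly convex, so that $\cZ=\{\bz^*\}$. There are $\ell\ge\mu$, $\varrho\ge0$ and $\delta\in(0,\infty]$ such that
\[
\dist(\bq,\cQ)\le\ell\|\bz-\bz^*\|+\varrho\|J\bq\|\qquad\text{whenever }\bq\in\partial\bphi(\bz),\ \|\bz-\bz^*\|\le\delta .
\]
\end{assumption}

Under this assumption $D:=G(\bz^*,\cdot)$ is convex and nonnegative, vanishes on $\cQ$, and has the $(1/\mu)$-Lipschitz gradient $\nabla\bphi^*-\bz^*$. In particular $\|\nabla D(\bq)\|\le\dist(\bq,\cQ)/\mu$, and so
\begin{equation}\label{eq:calmD}
\dist(\bq,\cQ)\le\ell\|\nabla D(\bq)\|+\varrho\|J\bq\|\qquad\text{whenever }\dist(\bq,\cQ)\le\mu\delta .
\end{equation}
The requirement $\ell\ge\mu$ is harmless. It is forced by \eqref{eq:calmD} at points of $\cC^\perp\setminus\cQ$ near $\cQ$. If no such points exist, then $\cQ=\cC^\perp$ and every $\dom\phi_i$ is a single point.

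\begin{lemma}\label{lem:calm}
Let Assumption \ref{as:calm} hold, let $\nu$ be as in \eqref{eq:taustar}, and let $\Lambda\ge1$. If $\dist(\bq,\cQ)\le\Lambda\mu\delta$, then
\[
\dist(\bq,\cQ)\le\sqrt{4\Lambda\ell\nu D(\bq)}+2\nu\|J\bq\| .
\]
\end{lemma}
\begin{proof}
First let $\Lambda=1$. The maps $S$ and $\prox_{tD}$, $t>0$, are nonexpansive and fix $\cQ$. So \eqref{eq:calmD} applies to the images of $\bq$ under these maps.

Suppose that $\nu=\ell/\mu$. Applying \eqref{eq:calmD} at $S\bq$ gives
\[
\dist(\bq,\cQ)\le\|J\bq\|+\ell\|\nabla D(S\bq)\|\le\ell\|\nabla D(\bq)\|+(1+\nu)\|J\bq\| .
\]
The claim follows, since smoothness and $D\ge0$ imply $\|\nabla D\|^2\le2D/\mu$.

Suppose that $\nu=1+\varrho$. Let $t:=\ell/\nu$, $\bq':=\prox_{tD}(\bq)$ and $g:=\|\nabla D(\bq')\|$. Then $\bq-\bq'=t\nabla D(\bq')$, so convexity gives $D(\bq)\ge tg^2$. Applying \eqref{eq:calmD} at $\bq'$ gives
\[
\dist(\bq,\cQ)\le tg+\ell g+\varrho(tg+\|J\bq\|)=2\ell g+\varrho\|J\bq\|\le\sqrt{4\ell\nu D(\bq)}+\varrho\|J\bq\| .
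\]

For $\Lambda>1$ we rescale, as in \cite[Proposition 9]{Fercoq}. Let $\hat\bq$ be the projection of $\bq$ onto $\cQ$, and apply the case just proved at $\hat\bq+(\bq-\hat\bq)/\Lambda$. At that point the distance to $\cQ$ is $\dist(\bq,\cQ)/\Lambda$, the consensus part is $J\bq/\Lambda$, and $D$ is at most $D(\bq)/\Lambda$.
\end{proof}

\begin{theorem}\label{th:calm}
Let Assumption \ref{as:calm} hold, define $\tau_*$ by \eqref{eq:taustar}, and put $\Lambda_j:=\max\{1,d_j/(c\mu\delta)\}$. Then for all $k\ge j\ge0$,
\[
\|\bz^{k+1}-\bz^*\|^2\le d_k^2\le\Bigl(\frac{35}{36}\Bigr)^{\lfloor(k-j)/(655\Lambda_j\tau_*)\rfloor}d_j^2 .
\]
Here $\Lambda_j=1$ for all large $j$, and for all $j$ if $\delta=\infty$. The stepsize $c=\sigma/\sqrt{\mu\ell\nu}$ gives $\tau_*=2\sqrt{\ell\nu/\mu}/\sigma$.
\end{theorem}
\begin{proof}
We may assume $d_j>0$. Let $\bx^\circ$ be the projection of $\bx^j$ onto $\cX$, and let $R:=d_j$. By strong convexity and Lemma \ref{lem:calm}, Assumption \ref{as:growth} holds with $\alpha=2$, $\beta=2\nu$ and $L=2\Lambda_j\ell\nu$. Since $\tau_*\ge2\sqrt{\ell\nu/\mu}/\sigma\ge2\nu/\sigma$, we get
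\[
\tau\le2\Lambda_j\tau_*+\frac{2\nu+4}{\sigma}\le5\Lambda_j\tau_* .
\]
Now apply Theorem \ref{th:main}.
\end{proof}

\begin{remark}[Comparison with \cite{YX}]\label{rem:compare}
Under Assumption \ref{as:calm}, the main theorem of \cite{YX} contracts $V_k$ by the factor $1/(1+\theta')$. Here $1/\theta'=\kappa^2/(2\underline\lambda-\underline\lambda^2)\ge\kappa^2$, with $\underline\lambda=\lambda_{\min}(W)>0$ and
\[
\kappa^2=C^2+\Bigl(\frac{1+\varrho+c\ell C}{\sigma}\Bigr)^2,\qquad C=\frac1{c\mu}+\frac{\ell}{\mu\sigma}+\sqrt{\frac{1+\varrho}{2\sigma c\mu}} .
\]
We have $\kappa^2\ge(c\mu)^{-2}+(c\ell^2/(\mu\sigma^2))^2\ge\tau_*^2/2$. So for every stepsize, Theorem \ref{th:calm} replaces $\kappa^2$ by a quantity of order at most $\kappa$, and it removes $\underline\lambda$. For bounded $\varrho$ and tuned $c$, the exponent of $\ell/\mu$ falls from $2$ to $1/2$.

The large absolute constant in Theorem \ref{th:calm} causes no loss on well-conditioned problems. The proof of Proposition \ref{prop:Q} uses \eqref{eq:pg} and \eqref{eq:dg} only at $(\bz^k,\bq^k)$. If $\|\bz^k-\bz^*\|\le\delta$, they hold there with $\alpha=0$, $\beta=\varrho$ and $L=\ell^2/\mu$. For these values,
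\[
1/\theta\le(c\mu)^{-2}+(2+\varrho+cL)^2/\sigma^2\le\kappa^2,
\]
so $\theta\ge\theta'$.
\end{remark}

\begin{remark}[Examples without strong convexity]\label{rem:examples}
(i) Let each $\phi_i$ be piecewise linear-quadratic, as in linear programs, the lasso and support vector machines. Then the map $(\bz,\bq)\mapsto(S\bz,J\bq)$, restricted to $\gph\partial\bphi$, is a polyhedral multifunction. Its inverse is locally upper Lipschitz by Robinson's theorem \cite{Robinson}. By Proposition \ref{prop:nec} below, Assumption \ref{as:growth} holds at every KKT pair.

(ii) Let each $\phi_i$ be $L$-smooth. Suppose that $\frac1N\sum_i\phi_i$ exceeds its minimum by at least $\mu/2$ times the squared distance to its minimizers, where $\mu\le L$. Then \eqref{eq:dg} holds with $\beta=0$, because $\bphi^*$ is $(1/L)$-strongly convex. The function $\sqrt{G(\cdot,\bq^*)}$ is $\sqrt{L/2}$-Lipschitz, so comparing $\bz$ with $J\bz$ gives \eqref{eq:pg} with $\alpha=1+\sqrt{L/\mu}$. Taking $\beta=2$ and $c=\sigma/\sqrt{\mu L}$, we get $\tau\le8\sqrt{L/\mu}/\sigma$ with $R=\infty$.
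\end{remark}

\begin{remark}[Chebyshev mixing]\label{rem:cheb}
Let $\sigma<1$, and let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sigma^{-1/2}\rceil$. Following \cite{Scaman}, one may replace $\cW$ by
\[
\frac{I_N+T_r(\cW/(1-\sigma))}{1+T_r(1/(1-\sigma))},
\]
at a cost of $r$ communication rounds per iteration. Since $T_r(1/(1-\sigma))\ge1+r^2\sigma\ge2$, this matrix satisfies Assumption \ref{as:net} with gap $1/3$. Under Assumption \ref{as:calm} with $\delta=\infty$ and tuned $c$, the error is then halved every $O(\sqrt{\ell\nu/(\mu\sigma)})$ rounds.
\end{remark}

\section{Sharpness of the analysis}\label{sec:sharp}

\subsection{Necessity of the growth conditions}

An approximate KKT pair produces an initial state from which the method moves slowly.

\begin{lemma}\label{lem:test}
Let $\bq\in\partial\bphi(\bz)$ and $\bx^0:=(W\bz+cJ\bq,\,-cP^\dagger\bq-2SW\bz-P\bz)$. If $d_K\le d_0/2$, then
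\[
\max\bigl\{\dist(J\bz,\cZ),\ c\dist(P^\dagger\bq,P^\dagger\cQ)\bigr\}\le5K\eta,\qquad\eta:=\sqrt{c^2\|J\bq\|^2+\|P\bz\|^2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mat}, $W\bu^0-P\by^0=\bz+c\bq$. Hence $\bz^1=\bz$ and $\|\bx^1-\bx^0\|=\eta$. By nonexpansiveness, no later step is longer. Thus $d_0\le d_K+K\eta$, which gives $d_1\le d_0\le2K\eta$. Since $J\bz=J\bu^1$ and $-cP^\dagger\bq=\by^1+2S\bu^1$, both distances are at most $\sqrt5\,d_1$.
\end{proof}

The next result shows that Assumption \ref{as:growth} cannot be weakened. Its ingredients are familiar: see \cite{BG} for the necessity of error bounds, \cite{DL} for their relation to growth, and \cite{LL} for primal and dual error bounds.

\begin{proposition}\label{prop:nec}
For a KKT pair $(\bz^\circ,\bq^\circ)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Assumption \ref{as:growth} holds at this pair for some constants.
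\item[(b)] There is $K$ such that $d_K\le d_0/2$ for all initial states near $\bx^\circ$.
\item[(c)] There is $\gamma$ such that $\dist(\bz,\cZ)+\dist(\bq,\cQ)\le\gamma(\|S\bz\|+\|J\bq\|)$ for all $(\bz,\bq)\in\gph\partial\bphi$ near $(\bz^\circ,\bq^\circ)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Theorem \ref{th:main} shows that (a) implies (b). Assume (b). The state in Lemma \ref{lem:test} tends to $\bx^\circ$ as $(\bz,\bq)\to(\bz^\circ,\bq^\circ)$. That lemma gives (c), because
\[
\dist(\bz,\cZ)\le\|S\bz\|+\dist(J\bz,\cZ),\qquad\dist(\bq,\cQ)\le\|J\bq\|+\dist(P^\dagger\bq,P^\dagger\cQ).
\]

Assume (c), and let $(\bz,\bq^*)$ be near $(\bz^\circ,\bq^\circ)$ with $\bq^*\in\cQ$. The function $\psi:=G(\cdot,\bq^*)+\frac12\|S\cdot\|^2$ is minimized at $\bz^\circ$, so $\bz':=\prox_\psi(\bz)$ satisfies $\|\bz'-\bz^\circ\|\le\|\bz-\bz^\circ\|$. The vector $\bq':=\bq^*+\bz-\bz'-S\bz'$ belongs to $\partial\bphi(\bz')$ and is near $\bq^\circ$. Also $J\bq'=J(\bz-\bz')$ and $\|\bz-\bz'\|^2+\|S\bz'\|^2\le2\psi(\bz)$. Applying (c) at $(\bz',\bq')$ gives
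\[
\dist(\bz,\cZ)\le(1+2\gamma)\sqrt{2\psi(\bz)}\le(1+2\gamma)\bigl(\sqrt{2G(\bz,\bq^*)}+\|S\bz\|\bigr),
\]
which is \eqref{eq:pg}. Exchanging $(\bphi,S)$ with $(\bphi^*,J)$ gives \eqref{eq:dg}.
\end{proof}

\subsection{Lower bounds for Proximal-Tracking}

Two agents suffice to show that every term in \eqref{eq:tau} and \eqref{eq:taustar} is needed.

\begin{theorem}\label{th:lower}
Let $c>0$, $\sigma\in(0,1]$, $N=2$ and $\cW=\begin{bmatrix}1-\sigma/2&\sigma/2\\ \sigma/2&1-\sigma/2\end{bmatrix}$.
\begin{enumerate}
\item[(i)] Let $\mu,L>0$ and $\alpha,\beta\ge2$. Suppose that $d_K\le d_0/2$ for all initial states and all problems that satisfy Assumption \ref{as:growth} with these constants and $R=\infty$. Then $K\ge\tau/23$.
\item[(ii)] Let $\ell\ge\mu>0$ and $\varrho\ge0$. There are a problem satisfying Assumption \ref{as:calm} with $\delta=\infty$ and an initial state such that
\[
\limsup_{k\to\infty}\|\bz^k-\bz^*\|^{1/k}\ge1-12/\tau_* .
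\]
\end{enumerate}
\end{theorem}
\begin{proof}
Here $P=\sigma S$, $\|S\bz\|=\|z_1-z_2\|/\sqrt2$ and $\|J\bq\|=\|q_1+q_2\|/\sqrt2$. Inequalities \eqref{eq:pg} and \eqref{eq:dg} need checking only on $\dom\bphi$ and $\dom\bphi^*$, respectively.

\emph{Step 1: the terms containing $c$.} Let $n=1$, $\phi_1(z)=\mu z^2$ and $\phi_2=0$, so that $\cZ=\cQ=\{0\}$. The inequality $\|\bz\|\le\sqrt2|z_1|+\sqrt2\|S\bz\|$ gives \eqref{eq:pg}. On $\dom\bphi^*$ we have $q_2=0$ and $\|\bq\|=\sqrt2\|J\bq\|$, which gives \eqref{eq:dg}. Lemma \ref{lem:test} with $\bz=(1,1)$ and $\bq=(2\mu,0)$ yields $5K\ge1/(c\mu)$.

Next let $\phi_1(z)=Lz^2/4$ and $\phi_2=\cI_{\{0\}}$. Then $\phi_1^*(q)=q^2/L$ and $\phi_2^*=0$, so Assumption \ref{as:growth} holds by the same argument with primal and dual exchanged. Taking $\bz=(2/L,0)$ and $\bq=(1,-1)$ yields $5K\ge cL/\sigma^2$.

\emph{Step 2: the terms $\alpha/\sigma$ and $\beta/\sigma$.} For $0<s\le1/\sqrt2$, let $t:=\sqrt{1-s^2}$ and $\cK:=\{v\in\bR^2:\ip{v}{(1,0)}\ge s\|v\|\}$. Then
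\begin{equation}\label{eq:cone}
\|v\|+\|v'\|\le\|v+v'\|/s\qquad(v,v'\in\cK).
\end{equation}
Take $s=\sqrt2/\alpha$, $\phi_1=\cI_{\cK}$ and $\phi_2=\cI_{-\cK}$. Then $\cZ=\{0\}$, and \eqref{eq:cone} gives \eqref{eq:pg}. The projector $S$ maps $\dom\bphi^*=\cK^\circ\times(-\cK^\circ)$ into $\cQ$, which gives \eqref{eq:dg}. Lemma \ref{lem:test} with $\bz=((s,t),(-s,t))$ and $\bq=0$ yields $5K\ge t/(s\sigma)\ge\alpha/(2\sigma)$.

Now take $s=\sqrt2/\beta$ and $\phi_1=\phi_2=\cI_{\cK^\circ}$. Then $J$ maps $\dom\bphi$ into $\cZ$, which gives \eqref{eq:pg}. Also $\cQ=\{0\}$, and \eqref{eq:cone} gives \eqref{eq:dg}. The choice $\bz=0$, $\bq=((s,t),(s,-t))$ yields $5K\ge\beta/(2\sigma)$.

\emph{Step 3: two lines.} We adapt the classical slow example for the Douglas--Rachford method; see \cite{BBNPW}. Let $0<s\le1/2$, $t:=\sqrt{1-s^2}$, $v_1:=(t,s)$ and $v_2:=(t,-s)$. For $\omega\ge0$, put $\phi_i:=\frac\omega2\|\cdot\|^2+\cI_{\bR v_i}$ and $\cV:=\bR v_1\times\bR v_2$. Since $\ip{v_1}{v_2}=1-2s^2$,
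\begin{equation}\label{eq:angle}
\|S\bz\|\ge s\|\bz\|\quad(\bz\in\cV),\qquad\|J\bw\|\ge s\|\bw\|\quad(\bw\in\cV^\perp).
\end{equation}
Thus $\cX=\{0\}$, and the iteration is a linear map. Let $r$ be a complex root of
\[
\chi(r):=t^2(r-1)^2+s^2(r-1+\sigma)^2+c\omega r(r-1),
\]
and note that $r\ne1$. With $\bv=(v_1,v_2)$, the sequences
\[
\bz^k=r^k\bv,\qquad\by^k=\frac{r^{k+1}}{r-1}P\bv,\qquad c\bq^k=-\frac{r^{k-1}}{r-1}(rI-W)^2\bv
\]
satisfy $\by^k=\by^{k-1}+P\bz^k$ and the recursion of Lemma \ref{lem:form} for $k\ge1$. The equation $\chi(r)=0$ says that $v_i^\top(q_i^k-\omega z_i^k)=0$, which is the subgradient relation. So $r$ is an eigenvalue of the iteration, and the real parts form a trajectory with $\limsup_k\|\bz^k\|^{1/k}=|r|$.

Take $\omega=0$ and $s=1/\min\{\alpha,\beta\}$. Assumption \ref{as:growth} holds by \eqref{eq:angle}. The two roots are conjugate, and $|r|^2=\chi(0)\ge1-2\sigma s^2$. Therefore $1/4\ge|r|^{2K}\ge1-2K\sigma s^2$, that is, $\min\{\alpha,\beta\}^2/\sigma\le8K/3$. Adding the bounds gives $\tau\le(5+5+10+8/3)K$, which proves (i).

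\emph{Step 4: proof of (ii).} If $1/(c\mu)\ge\tau_*/2$, take $\phi_i(z)=\mu z^2/2$. Then $\bz^k=(1+c\mu)^{-k}(1,1)$, $\by^k=0$ is a trajectory, and $(1+c\mu)^{-1}\ge1-2/\tau_*$.

Otherwise $c\ell\nu/\sigma^2\ge\tau_*/2$. If $\nu\ge3$, use Step 3 with $s=1/(\nu-1)$ and $\omega=\ell/\nu\ge\mu$. For $\bq=\omega\bz+\bw$ with $\bw\in\cV^\perp$, \eqref{eq:angle} gives
\[
\|\bq\|\le\omega(1+1/s)\|\bz\|+\|J\bq\|/s\le\ell\|\bz\|+\varrho\|J\bq\|,
\]
so Assumption \ref{as:calm} holds. If $\nu<3$, take $n=1$, $\phi_i(z)=\ell z^2/2$ and $\bv=(1,-1)$. Assumption \ref{as:calm} holds again, and the trajectory of Step 3 remains valid with $(t,s,\omega)=(0,1,\ell)$. In both cases $\omega/s^2\ge\ell\nu/3$. The roots $r_1,r_2$ of $\chi$ therefore satisfy
\[
\frac1{1-r_1}+\frac1{1-r_2}=\frac{\chi'(1)}{\chi(1)}=\frac2\sigma+\frac{c\omega}{s^2\sigma^2}\ge\frac{\tau_*}6 .
\]
So one of them has $|1-r|\le12/\tau_*$.
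\end{proof}

\subsection{A lower bound for other methods}

The factor $\sqrt\nu$ in Theorem \ref{th:calm} is not specific to Proximal-Tracking. In a \emph{span method}, each agent starts with the zero vector. In a communication round it receives all vectors held by its neighbors. Between rounds it may form linear combinations and apply $\nabla f_i$, the projection onto $Z_i$, and $\prox_{t\phi_i}$ for any $t>0$, as often as it likes.

For smooth problems, which satisfy Assumption \ref{as:calm} with $\nu=1$, the order $\sqrt{\ell/(\mu\sigma)}$ in Remark \ref{rem:cheb} is the optimal one of \cite{Scaman}. For large $\nu$, we adapt the chain constructions of \cite{Scaman,YRK,YNRG} and compute their calmness constants.

\begin{proposition}\label{prop:span}
Let the network be a path with $N=3p$ agents and Laplacian $\mathcal L$. Let $\cW=I_N-\mathcal L/4$, whose spectral gap is $\sigma=\sin^2(\pi/(6p))$. Let $\mu,\ell,\varrho$ be such that $\nu\ge12$. For each $k$ there is a problem satisfying Assumption \ref{as:calm} with $\delta=\infty$ and $z^*\ne0$ on which every vector $z$ produced by a span method within $k$ rounds satisfies
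\[
\|z-z^*\|\ge\frac1{12}\exp\Bigl(-60k\sqrt{\frac{\mu\sigma}{\ell\nu}}\Bigr)\|z^*\| .
\]
\end{proposition}
\begin{proof}
Put $m:=\lfloor\nu/12\rfloor\ge\nu/24$ and $\omega:=\ell/(12m)\ge\mu$. The variable has coordinates $z_{b,j}$ with $1\le b\le M$ and $1\le j\le3m$, where $M$ will be large. All agents have the cost
\[
f(z):=\frac\mu2\|z\|^2+\frac\omega2\sum_{b=0}^M\sum_{j=1}^m(z_{b,2m+j}-z_{b+1,j})^2,\qquad z_{0,\cdot}:=1,\quad z_{M+1,\cdot}:=0 .
\]
It is $\mu$-strongly convex and $3\omega$-smooth. The first $p$ agents impose $z_{b,j}=z_{b,j+1}$ for all $b$ and all odd $j<3m$. The last $p$ agents do so for even $j<3m$, and the middle agents are unconstrained.

\emph{Step 1: calmness.} Let $\cV:=\prod_iZ_i$ and $\bw\in\cV^\perp$. Let $w'$ and $w''$ be the means of the $w_i$ over the two end groups. Replacing each $w_i$ by its group mean changes $\bw$ by an element of $\cV^\perp\cap\cC^\perp$. Write $w'+w''=E^\top\lambda$, where $E$ is the matrix of the differences $z_{b,j}-z_{b,j+1}$. Rows of equal parity are orthogonal, so $\|w'\|^2+\|w''\|^2=2\|\lambda\|^2$. The least singular value of $E$ is $2\sin(\pi/(6m))\ge1/m$. Hence
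\[
\dist^2(\bw,\cV^\perp\cap\cC^\perp)\le2p\|\lambda\|^2\le2pm^2\|w'+w''\|^2=6m^2\|J\bw\|^2 .
\]
The constraints are linear, so a KKT pair exists, and $\cQ=\bq^*+(\cV^\perp\cap\cC^\perp)$. Each $\bq\in\partial\bphi(\bz)$ has the form $\bq^*+\ba+\bw$ with $\|\ba\|\le3\omega\|\bz-\bz^*\|$ and $\bw\in\cV^\perp$. Therefore
\[
\dist(\bq,\cQ)\le(1+3m)\|\ba\|+3m\|J\bq\|\le\ell\|\bz-\bz^*\|+\varrho\|J\bq\| .
\]

\emph{Step 2: propagation.} Order the coordinates lexicographically, and let $\cE_{b,j}$ be the subspace of vectors that vanish after position $(b,j)$. For $m\le j\le2m$, no term of $f$ couples the two sides of this cut. So local operations preserve $\cE_{b,j}$, except in the end group that imposes $z_{b,j}=z_{b,j+1}$.

Let $m\le j<2m$. A vector outside $\cE_{b,j+1}$ can first be created only by the opposite end group, and only after that group has received a vector outside $\cE_{b,j}$. This takes at least $p$ further rounds. Consequently, leaving $\cE_{b,2m}$ takes at least $bmp$ rounds. After $k$ rounds, all vectors vanish on the blocks beyond $b_0:=\lfloor k/(mp)\rfloor+1$.

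\emph{Step 3: the solution.} Feasible points are constant on each block. The optimal block values $a_b$ solve $3\mu a_b+\omega(2a_b-a_{b-1}-a_{b+1})=0$ with $a_0=1$ and $a_{M+1}=0$. Thus
\[
a_b=\frac{\sinh((M+1-b)\gamma)}{\sinh((M+1)\gamma)},\qquad2\cosh\gamma=2+\frac{3\mu}{\omega},\qquad 0<\gamma\le6\sqrt{\frac{m\mu}{\ell}}\le\sqrt3 .
\]
As $M\to\infty$, $a_b$ increases to $e^{-\gamma b}$. So for large $M$ the relative error is at least $\frac12e^{-\gamma b_0}\ge\frac1{12}e^{-\gamma k/(mp)}$. Finally, $1/p\le2\sqrt\sigma$ and $m\ge\nu/24$ give $\gamma/(mp)\le60\sqrt{\mu\sigma/(\ell\nu)}$.
\end{proof}

\section{Augmented Lagrangian Tracking}\label{sec:alt}

Augmented Lagrangian Tracking \cite{FP2023} solves the convex problem
\[
\min_{x_i\in X_i}\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N(A_ix_i-b_i)=0,\quad\sum_{i=1}^Nh_i(x_i)\le0 .
\]
Its multiplier estimates are the iterates of Proximal-Tracking for the functions
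\[
\phi_i(\lambda,\lambda')=-\inf_{x_i\in X_i}\bigl\{f_i(x_i)+\ip{\lambda}{A_ix_i-b_i}+\ip{\lambda'}{h_i(x_i)}\bigr\}+\cI_{\{\lambda'\ge0\}} .
\]
If the rows of $A_i$ are dependent, then $\phi_i$ is affine along a line and cannot be strongly convex. This happens whenever agent $i$ has fewer variables than there are coupling equalities. The theorem of \cite{YX} then does not apply, while Theorem \ref{th:main} needs no rank condition.

For instance, let the $f_i$ be piecewise linear-quadratic, the $X_i$ polyhedral and the $h_i$ affine, and suppose that a solution exists. Then the $\phi_i$ are piecewise linear-quadratic, and the multipliers converge linearly by Remark \ref{rem:examples}(i).

For an explicit rate, consider a feasible problem with equality coupling only and no local constraints. Let each $f_i$ be $\mu_f$-strongly convex and $L_f$-smooth. Then $\phi_i(\lambda)=f_i^*(-A_i^\top\lambda)+\ip{b_i}{\lambda}$, and Remark \ref{rem:examples}(ii) applies with
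\[
L=\frac{\max_i\|A_i\|^2}{\mu_f},\qquad\mu=\frac1{L_f}\,\lambda_{\min}^+\Bigl(\frac1N\sum_{i=1}^NA_iA_i^\top\Bigr),
\]
where $\lambda_{\min}^+$ is the least positive eigenvalue. With $c=\sigma/\sqrt{\mu L}$, the error is halved every $O(\sqrt{L/\mu}/\sigma)$ iterations. With the mixing of Remark \ref{rem:cheb} and the corresponding stepsize, it is halved every $O(\sqrt{L/(\mu\sigma)})$ communication rounds. This is the order that \cite{YRK} attains with an accelerated method and proves optimal among first-order methods.

\begin{thebibliography}{99}
\bibitem{ARYS} S. A. Alghunaim, E. K. Ryu, K. Yuan, A. H. Sayed, Decentralized proximal gradient algorithms with linear convergence rates, arXiv:1909.06479.
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023).
\bibitem{BG} G. Banjac, P. J. Goulart, Tight global linear convergence rate bounds for operator splitting methods, IEEE Trans. Automat. Control 63 (2018).
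\bibitem{BBNPW} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle, J. Approx. Theory 185 (2014).
\bibitem{DL} D. Drusvyatskiy, A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, Math. Oper. Res. 43 (2018).
\bibitem{FP2022} A. Falsone, M. Prandini, Distributed decision-coupled constrained optimization via Proximal-Tracking, Automatica 135 (2022).
\bibitem{FP2023} A. Falsone, M. Prandini, Augmented Lagrangian Tracking for distributed optimization with equality and inequality coupling constraints, Automatica 157 (2023).
\bibitem{Fercoq} O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, arXiv:2206.03041.
\bibitem{GB} P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).
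\bibitem{GZ} K. Gong, L. Zhang, Decentralized proximal method of multipliers for convex optimization with coupled constraints, arXiv:2310.15596.
\bibitem{LFP} P. Latafat, N. M. Freris, P. Patrinos, A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization, arXiv:1706.02882.
\bibitem{LL} J. Li, Q. Li, Primal-dual error bounds and KKT metric subregularity in convex composite optimization, arXiv:2610.08587.
\bibitem{DIGing} A. Nedi\'c, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM J. Optim. 27 (2017).
\bibitem{Robinson} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Stud. 14 (1981).
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, Proc. ICML (2017).
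\bibitem{EXTRA} W. Shi, Q. Ling, G. Wu, W. Yin, EXTRA: an exact first-order algorithm for decentralized consensus optimization, SIAM J. Optim. 25 (2015).
\bibitem{TwoGaps} Two spectral gaps: decentralized optimization over intersections of local convex sets, preprint, Optimization Online.
\bibitem{YNRG} D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov, Decentralized optimization with mixed affine constraints, arXiv:2602.04479.
\bibitem{YRK} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, D. Kovalev, Decentralized optimization with coupled constraints, arXiv:2407.02020.
\bibitem{YX} T. Yuan, X. Xiao, Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization, arXiv:2609.27400.
\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).
\end{thebibliography}

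\end{document}
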